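# Worst-Case Accuracy of Multivariable Extremum Seeking with Uncertain Actuation: Exponential for Deterministic Controllers, Polynomial with Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately an extremum of a map of $n$ variables can be held when only the value of the map is measured and the commanded motion is executed imprecisely. The plant is a vector integrator whose drift and time-varying gain error total at most a fraction $\gamma<1$ of the control authority. The map has a bounded Hessian and a gradient that grows linearly away from its maximizer. For fixed $\gamma>0$ and fixed conditioning of the map and the gain, we prove that the best deterministic controller amplifies small bounded sensor noise by $(1-\gamma^2)^{-n/2}$ in the worst case, up to factors polynomial in $n$ as $n\to\infty$. A controller based on a monitoring function attains this value globally, without knowing the control direction. The lower bound holds for each admissible map, even if the controller knows it, and at every instant of an infinite horizon. In contrast, a randomized controller has mean amplification $\mathcal O(n^{5/2})$, provided that the drift and the gain do not depend on its random choices. Both designs tolerate stable linear dynamics of arbitrary relative degree, given a bound on the lag error that they cause.

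## 1 Introduction

Extremum seeking control (ESC) steers a plant to the optimum of a performance map using only measurements of that map. It serves to tune processes with many parameters and to guide vehicles to the source of a signal without position measurements [1, 2]. The survey [2] recalls a warning from 1958 that the method would become impractical as the number of parameters grows, and describes how later work has answered it.

Perturbation-based schemes extract a gradient from a periodic [3, 4, 5] or stochastic [6] dither. Sliding-mode schemes force the output to follow an increasing reference [7]. In the latter line, Aminde, Oliveira and Hsu [8] use a monitoring function to reverse a relay whenever tracking fails. For scalar plants with uncertain drift and gain, they obtain global convergence to a residual set proportional to the tolerance of the monitor. They treat higher relative degrees by time-scaling, and they observe experimentally that a cart with no position feedback follows a moving light source. Multivariable versions search the coordinates cyclically [9, 10]. In the recent analysis [10], the integrator belongs to the controller and is therefore exact.

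In the scalar theory, it is enough for the control to dominate the uncertainty. This raises a basic question. With $n$ inputs, uncertain actuation and a sensor of finite precision $r$, what is the smallest residual that any controller can guarantee?

In this paper, the question is answered up to polynomial factors for deterministic controllers, under the assumptions of Section 2. If $\gamma$ is the ratio of uncertainty to control authority, the answer is governed by

$$\Lambda:=(1-\gamma^2)^{-(n-1)/2}.$$

A monitoring function achieves a residual of order $\Lambda r$, up to a polynomial factor, for every $\gamma<1$ (Theorem 1). The main result is the converse (Theorem 2). For large $n$ and small $r$, every deterministic controller can be kept that far below the maximum forever, again up to a polynomial factor. This includes sinusoidal, Newton-based and sliding-mode schemes. For $\gamma$ bounded away from one, polynomial amplification is thus achievable exactly when $\gamma=\mathcal O(\sqrt{\ln n/n})$. Finally, random probing replaces $\Lambda$ by $n^{5/2}$ in the mean, when the drift and the gain are fixed functions of time (Theorem 3). To our knowledge, neither the exponential limit nor this separation between deterministic and stochastic ESC was known.

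The closest lower bounds come from derivative-free optimization. In [11, 12, 13], bounded noise and concentration of measure conceal the optimizer from a limited number of queries, and we borrow the idea of a hidden random direction from that literature. Those bounds limit speed only: with exact positioning, exhaustive search of a bounded region approaches accuracy $2r$ in any dimension. Here the accuracy itself is limited, which requires renewing the hidden direction indefinitely. Our monitoring rule is a form of direct search with sufficient increase [14], in whose complexity theory sphere coverings already appear [15]. Polynomial advantages of randomization under exact positioning are shown in [16, 17]. Our randomized controller combines known tools from online learning [18, 19].

## 2 Preliminaries and problem formulation

The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm. The uniform probability measure on the unit sphere $\mathbb S\subset\mathbb R^n$ is $\sigma$. For $n\ge2$, $\xi\in\mathbb S$ and $0\le t<1$,

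$$\frac1{2n}(1-t^2)^{\frac{n-1}2}\le\sigma\{\omega:\omega^T\xi\ge t\}\le\frac12(1-t^2)^{\frac{n-1}2}.\tag{1}$$

Indeed, the area of the cap lies between that of its base disc and that of the hemisphere erected on this disc. The area of $\mathbb S$ is at most $2n$ times the volume of the unit ball of $\mathbb R^{n-1}$.

Consider the uncertain system

$$\dot z=\phi_1(t)+\phi_2(t)u,\qquad y=\Phi(z+\delta(t))+\nu(t),\tag{2}$$

where $z,u\in\mathbb R^n$, $\|u\|\le1$, and only the scalar $y$ is available for feedback. All functions of time are Lebesgue measurable. This is a multivariable, bounded-drift version of the relative-degree-one equation of [8]. We make the following assumptions.

**(A1)** (*Drift and gain*): There are known constants $\gamma\in[0,1)$ and $S\ge2$, and an unknown constant matrix $G$ with singular values in $[1,S-1]$, such that

$$\|\phi_1(t)\|+\|\phi_2(t)-G\|\le\gamma\quad\text{for all }t.$$

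Thus $\|\dot z\|\le S$. The matrix $G$ plays the role of the unknown control direction. If $z$ is a position relative to a moving source, then $-\phi_1$ is the velocity of the source.

**(A2)** (*Objective function*): $\Phi$ is of class $C^2$ and attains its maximum $y^*$ at $z^*$. For known $L>0$ and $\kappa\ge1$,

$$\|\nabla^2\Phi(z)\|\le L,\qquad\|\nabla\Phi(z)\|\ge\frac L\kappa\|z-z^*\|\quad\text{for all }z.$$

Concavity is not required, but other stationary points are excluded.

**(A3)** (*Sensor*): $|\nu(t)|\le r$ and $\|\delta(t)\|\le\mu$, where $r,\mu\ge0$ are known and not both zero.

The term $\nu$ represents noise or quantization. The term $\delta$ represents lag, as explained in Section 6.

Define the optimality gap $J:=y^*-\Phi$ and $V:=\sqrt{2J/L}$. The Hessian bound and $J(z-\nabla J(z)/L)\ge0$ give $\|\nabla J\|^2\le2LJ$. Together with (A2), this yields

$$|V(z)-V(z')|\le\|z-z'\|,\qquad V(z)\le\|z-z^*\|\le\frac\kappa L\|\nabla\Phi(z)\|.\tag{3}$$

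A *deterministic controller* is any causal rule that produces $u$ from $y$. We only require that, for each constant $\Delta$, it have a solution on $[0,\infty)$ in the *ideal loop*

$$\dot{\hat z}=u,\qquad y=\Phi(\hat z)-\Delta.\tag{4}$$

This is automatic for sampled controllers, however short their period. The *optimal residual* is

$$\mathcal R:=\inf_{\text{controllers}}\ \sup\ \limsup_{t\to\infty}J(z(t)).$$

The supremum runs over initial states, uncertainties satisfying (A1) and (A3), and closed-loop solutions. The map $\Phi$ is fixed in this definition, so the controller may depend on it.

## 3 Extremum seeking controller via monitoring function

### 3.1 Search Directions

The two positions of the scalar relay are replaced by vectors $u^1,\dots,u^N\in\mathbb S$ such that, for some $\varepsilon>0$,

$$\max_i\ \omega^Tu^i\ge\gamma+3\varepsilon\quad\text{for all }\omega\in\mathbb S.\tag{5}$$

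The standard random covering argument supplies such a list.

**Lemma 1.** *For $\varepsilon=(1-\gamma)/(8n)$, condition (5) can be met with $N\le5n^2\Lambda\ln(3/\varepsilon)$.*

**Proof:** For $n=1$, take $\pm1$. For $n\ge2$, note that

$$1-(\gamma+4\varepsilon)^2\ge(1-\gamma^2)\Big(1-\frac1{2n}\Big).$$

By (1), each cap $\{u:\omega^Tu\ge\gamma+4\varepsilon\}$ has measure at least $1/(4n\Lambda)$. Take an $\varepsilon$-net of $\mathbb S$ with at most $(3/\varepsilon)^n$ points, and draw $N=\lfloor4n^2\Lambda\ln(3/\varepsilon)\rfloor+1$ independent uniform vectors. The probability that the cap around some net point contains none of them is at most $(3/\varepsilon)^ne^{-N/(4n\Lambda)}<1$. Any other outcome satisfies (5). ∎

### 3.2 Monitoring Function Design

Let $t_k=kh$ and $y_k=y(t_k)$. On $[t_k,t_{k+1})$, the control is $u=u_k:=u^{i_k}$. The monitoring function is the ramp

$$\varphi_m(t):=y_k+k_m(t-t_k),\qquad t\in(t_k,t_{k+1}].$$

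If $y_{k+1}\ge\varphi_m(t_{k+1})$, then $i_{k+1}=i_k$. Otherwise a *switching* occurs, and $i_{k+1}=i_k+1$ modulo $N$. The parameters are

$$h:=\max\left\{\frac{2\mu}\varepsilon,\ \sqrt{\frac{\varepsilon r}{8NS^3L}}\right\},\qquad k_m:=\frac{32NS^3Lh}\varepsilon,\tag{6}$$

so that $k_mh\ge4r$. The sensed point $x_k:=z(t_k)+\delta(t_k)$ obeys

$$x_{k+1}-x_k=h(Gu_k+w_k),\qquad\|w_k\|\le\gamma+2\mu/h\le\gamma+\varepsilon.$$

Since (5) forces $\gamma+3\varepsilon\le1$, we have $\|x_{k+1}-x_k\|\le hS$.

**Proposition 1.** *Suppose that $P:=\|\nabla\Phi(x_k)\|\ge2k_m/\varepsilon$, and let $M:=\lfloor\varepsilon P/(S^2Lh)\rfloor$. Then: **(a)** at most $N-1$ of the next $M$ steps end in a switching, **(b)** each of the others increases $\Phi(x_j)$, and **(c)** $\Phi(x_{k+M})-\Phi(x_k)\ge Mk_mh/4$.*

**Proof:** By (6), $\varepsilon P/(S^2Lh)\ge64NS/\varepsilon$. Hence $M\ge4N$ and $P\le2S^2LhM/\varepsilon$.

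Let $p=\nabla\Phi(x_k)$. Along the polygon $x_k,\dots,x_{k+M}$, the gradient differs from $p$ by at most $LMhS\le\varepsilon P/S$. For each of these steps, therefore,

$$\Phi(x_{j+1})-\Phi(x_j)\ge h\,p^T(Gu_j+w_j)-h\varepsilon P.\tag{7}$$

Since $\|G^Tp\|\ge P$, condition (5) gives an index $i$ with $p^TGu^i\ge(\gamma+3\varepsilon)P$. For this direction, the right side of (7) is at least $h\varepsilon P\ge2k_mh$. The measured increment is then at least $2k_mh-2r\ge k_mh$. Once selected, this direction is kept for the rest of the $M$ steps, which proves (a).

A step without switching gains at least $k_mh-2r\ge k_mh/2$, which proves (b). By (7), any step loses at most $2hSP$. The total gain is thus at least

$$(M-N)\frac{k_mh}2-2NhSP\ge\frac38Mk_mh-\frac{4NS^3Lh^2}\varepsilon M=\frac14Mk_mh.\qquad∎$$

### 3.3 Global Convergence Result

**Theorem 1.** *Assume (A1)–(A3), and consider the controller above with (5)–(6). Let $\Lambda_+:=NS^3/\varepsilon^3$. For every initial state and all $t\ge4J(x_0)/k_m$,*

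$$J(z(t))\le10^4\kappa^2\max\{\Lambda_+r,\ \Lambda_+^2L\mu^2\}.\tag{8}$$

*With the directions of Lemma 1,*

$$\Lambda_+\le\frac{2560\,S^3n^5}{(1-\gamma)^3}\ln\Big(\frac{24n}{1-\gamma}\Big)\,\Lambda.\tag{9}$$

**Proof:** Split the steps into consecutive blocks. A block starting at $k$ is *long*, with the $M$ steps of Proposition 1, if $\|\nabla\Phi(x_k)\|\ge2k_m/\varepsilon$. Otherwise it is *short* and has one step. By (c), a short block starts no later than time $4J(x_0)/k_m$.

By (3), at the start of a short block,

$$V(x_k)\le\bar V:=\frac{2\kappa k_m}{\varepsilon L}=\frac{64\kappa NS^3h}{\varepsilon^2}.$$

A short block raises $V$ by at most $hS$, and a long block lowers it. All later blocks therefore start with $V\le\bar V+hS$. By (a) and (b), $V$ rises by at most $(N-1)hS$ inside a long block.

Finally, $\|z(t)-x_k\|\le\mu+hS\le2hS$ on $[t_k,t_{k+1}]$. From the first short block on, we obtain

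$$V(z(t))\le\bar V+(N+2)hS\le65\kappa NS^3h/\varepsilon^2.$$

Substituting (6) in $J=LV^2/2$ gives (8). Lemma 1 gives (9). ∎

### 3.4 Illustrative example

**Example 1.** The coordinate list $e_1,-e_1,\dots,e_n,-e_n$ satisfies (5) for some $\varepsilon>0$ exactly when $\gamma<1/\sqrt n$. Suppose that it is used with $\gamma>1/\sqrt n$. Take $\Phi(z)=-\|z\|^2/2$, an exact sensor, $z(0)=R(1,\dots,1)^T/\sqrt n$, and

$$\phi_2=I-(\omega^Tu)\,\omega u^T,\qquad\omega=z/\|z\|.$$

This gain removes the radial component of the motion. The output is constant, every step ends in a switching, and each step along $-e_i$ retraces the preceding one. Hence $\|\phi_2-I\|\le1/\sqrt n+h/R$, which is at most $\gamma$ for large $R$. The search stalls arbitrarily far from the maximum.

The example exploits one particular search pattern. The next section shows that every deterministic pattern can be exploited, within a vicinity of exponential size.

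## 4 A limitation of all deterministic controllers

We will make the true plant reproduce the signals of the ideal loop (4). The true state will stay at a level about $\Delta$ below the ideal one. The offset between them is labeled by a slowly moving vector $\omega\in\mathbb S$. Maintaining this offset requires a gain error of about $|\omega^Tu|/\|u\|$, so $\omega$ must avoid the directions that the controller probes.

### 4.1 Normalization

In this section, $C$ denotes positive constants that depend only on $\kappa$ and may change from line to line. We take $z^*=0$ and $n\ge n_0$, where $n_0\ge64$ is large in terms of $\kappa$. For $\Delta>0$, set

$$H:=\sqrt{2\Delta/L},\qquad F(x):=\frac{J(Hx)}{LH^2},\qquad Q:=\frac{\nabla^2J(0)}L.$$

By (A2),

$$F\ge0,\qquad\|\nabla^2F\|\le1,\qquad\|\nabla F(x)\|\ge\|x\|/\kappa,\qquad I/\kappa\preceq Q\preceq I.$$

Since $\nabla^2J$ is continuous, there is $\Delta_0>0$ such that, for $\Delta\le\Delta_0$,

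$$\Big|F(x)-\tfrac12x^TQx\Big|\le\frac1n,\qquad\|\nabla F(x)-Qx\|\le\frac1n\qquad\text{if }\|x\|\le3\kappa n.\tag{10}$$

We assume $\Delta\le\Delta_0$ from now on. Let $q:=\sqrt{6\ln n/(n-1)}<1$. A pair $(a,\omega)\in\mathbb R^n\times\mathbb S$ is called *regular* if $\|a\|>2\kappa n$, or if

$$|\omega^Ta|\le q\|a\|+\frac{4\kappa}n\quad\text{and}\quad|\omega^TQa|\le q\|Qa\|+\frac{4\kappa}n.\tag{11}$$

### 4.2 Offset Design

**Proposition 2.** *There are a constant $C_0=C_0(\kappa)$ and a $C^1$ map $X(a,\omega)$, defined on an open set containing all regular pairs, with the following properties at regular pairs:*

***(a)*** *$F(X)=F(a)+\frac12$ and $\|X-a\|\le C_0$.*

***(b)*** *Along a curve $(a(s),\omega(s))$ with $\|a'\|\le1$ and $\|\omega'\|\le1/n$,*

$$\|(X-a)'\|^2\le(\omega^Ta')^2+C_0\frac{\ln n}n.$$

**Proof:** Define

$$\beta:=(\omega^TQ^{-1}\omega)^{-1/2}\in[\kappa^{-1/2},1],\qquad c:=\beta Q^{-1}\omega.$$

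Then $Qc=\beta\omega$, $c^TQc=1$ and $\|c\|\le\sqrt\kappa$. Writing $c=Q^{-1/2}\big(Q^{-1/2}\omega/\|Q^{-1/2}\omega\|\big)$ shows that $\|c'\|\le\kappa\|\omega'\|$.

The point $a+c$ is a first approximation of $X$. Its gradient and its level error are

$$p:=\nabla F(a+c),\qquad E:=F(a+c)-F(a)-\tfrac12.$$

Taylor's formula at $a+c$ gives, for all pairs,

$$|E|\le\sqrt\kappa\,\|p\|+\kappa,\qquad\|p-\nabla F(a)\|\le\sqrt\kappa.\tag{12}$$

Also put

$$\varrho:=\sqrt{\beta^2+\|Qa\|^2},\qquad\alpha:=\frac\beta\varrho,\qquad b:=\frac{\|Qa\|}\varrho,\qquad\eta:=qb+\frac1n.$$

Then $\alpha^2+b^2=1$, and $\eta\to0$ uniformly as $n\to\infty$.

**(i) Estimates at regular pairs.** We claim that, for all $\|\xi\|\le1$,

$$\|p\|\ge\frac1C,\qquad|E|\le C\eta\|p\|^2,\qquad|(p-\nabla F(a))^T\xi|\le\big(\alpha|\omega^T\xi|+C\eta\big)\|p\|.\tag{13}$$

If $\|a\|>2\kappa n$, then $\|p\|\ge\|a+c\|/\kappa\ge n$, and (13) follows from (12).

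Otherwise (10) applies at $a$ and at $a+c$, and gives

$$\|p-Qa-\beta\omega\|\le\frac1n,\qquad\|p-\nabla F(a)-\beta\omega\|\le\frac2n,\qquad|E-\beta\omega^Ta|\le\frac2n.$$

Recall that $\varrho\ge\beta\ge\kappa^{-1/2}$. By (11),

$$\big|\,\|Qa+\beta\omega\|^2-\varrho^2\big|=2\beta|\omega^TQa|\le C\eta\varrho^2.$$

Hence $\|p\|\ge(1-C\eta)\varrho\ge\varrho/2$, which is the first claim. Since $\|a\|\le\kappa b\varrho$, (11) also gives $|E|\le C\eta\varrho^2$, and the second claim follows. For the third, use

$$|(p-\nabla F(a))^T\xi|\le\alpha\varrho|\omega^T\xi|+2/n,\qquad\varrho\le(1+C\eta)\|p\|.$$

**(ii) Level correction.** The function $\lambda\mapsto F(a+c-\lambda p)$ has derivative at most $-(1-|\lambda|)\|p\|^2$. Consider the open set where $|E|<\|p\|^2/4$, which contains the regular pairs by (13). On this set, the equation

$$F(a+c-\lambda p)=F(a)+\tfrac12$$

has a unique root in $(-\frac12,\frac12)$, and $|\lambda|\le2|E|/\|p\|^2$. The root is $C^1$ in $(a,\omega)$ by the implicit function theorem.

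Set $X:=a+c-\lambda p$. At regular pairs, (12) and (13) give $|\lambda|\le C\eta$ and

$$\|X-a\|\le\sqrt\kappa+2|E|/\|p\|\le C.$$

This proves (a).

**(iii) Velocity of the offset.** Write $(X-a)'=-\lambda'p+\zeta$, where $\zeta:=c'-\lambda p'$. Since $\|c'\|\le\kappa/n$ and $\|p'\|\le1+\kappa/n$, we have $\|\zeta\|\le C\eta$. Differentiating $F(X)=F(a)+\frac12$ gives

$$\lambda'\,\nabla F(X)^Tp=(\nabla F(X)-\nabla F(a))^Ta'+\nabla F(X)^T\zeta.$$

Now $\|\nabla F(X)-p\|\le|\lambda|\|p\|$, so (13) yields

$$(1-|\lambda|)\,|\lambda'|\,\|p\|\le\alpha|\omega^Ta'|+C\eta.$$

By the Cauchy–Schwarz inequality and $\alpha^2+b^2=1$,

$$\|(X-a)'\|\le\alpha|\omega^Ta'|+Cqb+\frac Cn\le\sqrt{(\omega^Ta')^2+C^2q^2}+\frac Cn.$$

Squaring proves (b). ∎

### 4.3 Hidden Direction Design

Any fixed $\omega$ could eventually be probed. The next proposition shows that a slowly moving one can escape forever.

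**Proposition 3.** *Let $0\le\gamma_0<1$ and $40n(1-\gamma_0^2)^{(n-1)/2}\le\ell\le1$. Let $a:[0,\infty)\to\mathbb R^n$ be 1-Lipschitz and affine on each interval $[i\ell,(i+1)\ell]$. Then there is a $(1/n)$-Lipschitz curve $\omega:[0,\infty)\to\mathbb S$ such that $(a(s),\omega(s))$ is regular for all $s$ and*

$$|\omega(s)^Ta'(s)|\le\gamma_0+1/n\quad\text{for almost all }s.$$

**Proof:** Impose the following tests, for all integers $i\ge0$:

- at $s=i/n$, both $|\omega^Ta|\le q\|a\|$ and $|\omega^TQa|\le q\|Qa\|$;
- at $s=i\ell$, $|\omega(s)^Ta'(s^+)|\le\gamma_0$.

**(i) The tests suffice.** Suppose that a $(1/n)$-Lipschitz curve passes them. The bound on $\omega^Ta'$ follows because $\ell\le1$. If $\|a(s)\|\le2\kappa n$, comparison with the preceding multiple of $1/n$ gives

$$|\omega(s)^Ta(s)|\le\frac{2\kappa n}{n^2}+\frac1n+q\Big(\|a(s)\|+\frac1n\Big)\le q\|a(s)\|+\frac{4\kappa}n.$$

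The same computation applies to $Qa$, since $\|Q\|\le1$. Thus (11) holds.

**(ii) One interval.** Let $I_j=[4nj,4n(j+1))$. Given non-antipodal $\omega_-,\omega_+\in\mathbb S$, traverse the shortest arc between them at constant speed during $I_j$. The speed is at most $\pi/(4n)<1/n$. Let $\mathcal B_j$ be the set of pairs $(\omega_-,\omega_+)$ that are antipodal or whose arc fails a test in $I_j$.

If the endpoints are independent and uniform, then each $\omega(s)$ is uniform, by rotational invariance. The interval contains $8n^2$ inequalities of the first kind. By (1), each fails with probability at most $e^{-q^2(n-1)/2}=n^{-3}$. It contains at most $5n/\ell$ tests of the second kind. Hence

$$(\sigma\times\sigma)(\mathcal B_j)\le\frac8n+\frac{5n}\ell(1-\gamma_0^2)^{(n-1)/2}\le\frac14.$$

**(iii) Infinite horizon.** Put $\mathcal A_0=\mathbb S$ and

$$\mathcal A_{j+1}:=\big\{\omega_+:\ \sigma\{\omega_-:(\omega_-,\omega_+)\in\mathcal B_j\}<\tfrac12\big\}.$$

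By Fubini's theorem and Markov's inequality, $\sigma(\mathcal A_j)\ge\frac12$ for all $j$. Consequently, every $\omega_+\in\mathcal A_{j+1}$ has a predecessor $\omega_-\in\mathcal A_j$ with $(\omega_-,\omega_+)\notin\mathcal B_j$.

Going backward from any point of $\mathcal A_m$ gives a $(1/n)$-Lipschitz curve that passes all tests in $[0,4nm)$. By the Arzelà–Ascoli theorem, a subsequence of these curves converges locally uniformly as $m\to\infty$. The tests are closed conditions, so the limit passes all of them. ∎

### 4.4 Main Result

**Theorem 2.** *For each $\kappa\ge1$ there is $K=K(\kappa)$ with the following property. Let $n\ge2$, $K\ln n/n\le\gamma^2<1$ and*

$$\Lambda_-:=n^{-K/(1-\gamma^2)}\Lambda.$$

*Let $\Phi$ satisfy (A2), let $\Delta_0$ be as in (10), and let*

$$0<\Delta\le\min\big\{\Delta_0,\ \max\{\Lambda_-r,\ \Lambda_-^2L\mu^2\}\big\}.$$

*For every deterministic controller, there are an initial state, a gain with $\|\phi_2(t)-I\|\le\gamma$, and sensor errors satisfying (A3), such that the closed loop with $\phi_1=0$ has a solution for which:*

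***(i)*** *$u$ and $y$ coincide at all times with those of the ideal loop (4);*

***(ii)*** *$J(z(t))\ge\Delta/2$ for all $t\ge0$.*

*This remains true if $\|u\|\le1$ is relaxed to local integrability of $u$.*

**Proof:** *Choice of constants.* Enlarge $n_0$ so that $40C_0/n_0^2\le1/(8\kappa^2)$. Let $K_0=\max\{C_0+3,12\}$ and $K\ge\max\{2K_0,n_0/\ln2\}$. The hypothesis on $\gamma$ then forces $n\ge n_0$. Set

$$\gamma_0^2:=\gamma^2-K_0\frac{\ln n}n,\qquad\ell:=40n(1-\gamma_0^2)^{(n-1)/2}.$$

Since $\gamma_0^2\ge12\ln n/n$, we have $\ell\le40/n^2\le1$ and $C_0\ell\le1/(8\kappa^2)$. Moreover,

$$\ell=\frac{40n}\Lambda\left(1+\frac{K_0\ln n}{n(1-\gamma^2)}\right)^{\frac{n-1}2}\le\frac{40n}\Lambda\,n^{K_0/(2(1-\gamma^2))}.$$

After enlarging $K$ in terms of $\kappa$ only, we therefore have

$$6\kappa C_0\ell\,\Lambda_-\le1.\tag{14}$$

*The trajectory.* Let $(\hat z,u,y)$ be a solution of the ideal loop (4). Introduce the scaled arc length $s(t):=H^{-1}\int_0^t\|u\|$. Then $\hat z(t)=H\hat a(s(t))$ for a 1-Lipschitz curve $\hat a$, which we extend as a constant if its length is finite. Let $a$ be the polygon that interpolates $\hat a$ at the multiples of $\ell$. It is 1-Lipschitz, and $\|a-\hat a\|\le\ell$.

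Take $\omega$ from Proposition 3, and put $D(s):=X(a(s),\omega(s))-a(s)$. This curve is locally Lipschitz. By Proposition 2(b), almost everywhere,

$$\|D'\|^2\le(\gamma_0+1/n)^2+C_0\ln n/n\le\gamma^2.$$

Thus $D$ is $\gamma$-Lipschitz. Define

$$z(t):=\hat z(t)+HD(s(t)).$$

Then $\dot z=u+w$, with $\|w\|\le\gamma\|u\|$ almost everywhere. Set $\phi_2:=I+wu^T/\|u\|^2$ where this inequality holds and $u\ne0$, and $\phi_2:=I$ elsewhere. We obtain $\dot z=\phi_2u$ and $\|\phi_2-I\|\le\gamma$.

*The optimality gap.* For fixed $D$, the function $x\mapsto F(x+D)-F(x)$ is $\|D\|$-Lipschitz. By Proposition 2(a), it equals $\frac12$ at $a$, and $\|D\|\le C_0$. Hence

$$\big|F(\hat a+D)-F(\hat a)-\tfrac12\big|\le C_0\ell\le\tfrac14.\tag{15}$$

In the original units, this reads

$$|J(z)-J(\hat z)-\Delta|\le2C_0\ell\Delta\le\Delta/2.$$

Since $J(\hat z)\ge0$, property (ii) follows.

*The sensor errors.* If $\Delta\le\Lambda_-r$, choose $\delta=0$ and $\nu=\Phi(\hat z)-\Delta-\Phi(z)$. By (14), $|\nu|\le2C_0\ell\Delta\le r$.

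Otherwise $\Delta\le\Lambda_-^2L\mu^2$, and we choose $\nu=0$. At $x=\hat a+D$, (15) gives $F(x)\ge\frac14$, and so

$$\|\nabla F(x)\|\ge\sqrt{2F(x)}/\kappa>1/(2\kappa).$$

Let $d:=4\kappa C_0\ell\le1/(2\kappa)$. Consider the segment centered at $x$, parallel to $\nabla F(x)$, with half-length $d$. On it, $F$ is strictly monotone, and it changes on each half by at least $d/(2\kappa)-d^2/2\ge C_0\ell$. By (15), exactly one point $\tilde x$ of the segment satisfies $F(\tilde x)=F(\hat a)+\frac12$. Set $\delta:=H(\tilde x-x)$, which is continuous in time. By (14),

$$\|\delta\|\le4\kappa C_0\ell\sqrt{2\Delta/L}\le4\sqrt2\,\kappa C_0\ell\Lambda_-\mu\le\mu.$$

In both cases, the sensor reads $\Phi(\hat z)-\Delta$. The controller therefore produces the input $u$ of the ideal loop, which proves (i). ∎

Theorems 1 and 2 determine the *noise amplification* $\Gamma:=\limsup_{r\to0}\mathcal R/r$, taken with $\mu=0$.

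**Corollary 1.** *Fix $\kappa$, $S$ and $\bar\gamma<1$. For each $n$, take any map satisfying (A2) and any $\gamma_n\in[0,\bar\gamma]$. As $n\to\infty$:*

***(i)*** *If $\gamma_n=\gamma>0$ is constant, then*

$$\ln\Gamma=\frac n2\ln\frac1{1-\gamma^2}+\mathcal O(\ln n).$$

***(ii)*** *$\Gamma$ is bounded by a polynomial in $n$ if and only if $\gamma_n=\mathcal O(\sqrt{\ln n/n})$.*

**Proof:** Theorem 1 gives $\Gamma\le10^4\kappa^2\Lambda_+$. Theorem 2 gives $\Gamma\ge\Lambda_-/2$ whenever $\gamma_n^2\ge K\ln n/n$. By (9) and the definition of $\Lambda_-$, both bounds are within polynomial factors of $\Lambda$. This proves (i). Part (ii) follows from

$$\frac{(n-1)\gamma_n^2}2\le\ln\Lambda\le\frac{n\gamma_n^2}{2(1-\bar\gamma^2)}.\qquad∎$$

**Remark 1 (Moving Sources).** If $\|u\|\le1$, the signal $w$ in the proof can instead be used as the drift $\phi_1$, with $\phi_2=I$. The theorem then describes an exactly actuated seeker and a source of speed at most $\gamma$. By Theorem 1, any speed advantage suffices for bounded tracking. For deterministic tracking with polynomial amplification, an advantage of order $\sqrt{n/\ln n}$ is necessary and sufficient.

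## 5 Extremum seeking controller via random probing

The gain in Theorem 2 is a fixed function of time, constructed by predicting the controller. We now show that unpredictable probing removes the exponential factor. In this section, $\phi_1$ and $\phi_2$ are arbitrary fixed functions satisfying (A1). The sensor errors may depend on past random choices, but not on future ones.

### 5.1 Control Design

Set

$$\varepsilon:=\frac{1-\gamma}{14},\quad\theta:=\frac\varepsilon S,\quad M:=\left\lceil\frac{81n^2S^3}{\varepsilon^3}\right\rceil,\quad h:=\max\left\{\frac{4\sqrt n\,\mu}\varepsilon,\ \sqrt{\frac{2\sqrt n\,r}{LMS^2}}\right\}.\tag{16}$$

The controller samples with period $h$ and restarts every $M$ steps. Number the steps of a window by $k=0,\dots,M-1$, and let $\bar u_0=0$. At each step, using fresh random choices:

- with probability $1-\theta$, apply $u_k=\bar u_k$ and set $g_k=0$;
- with probability $\theta$, apply a uniformly chosen $u_k\in\{\pm e_1,\dots,\pm e_n\}$ and set $g_k=\dfrac n{\theta h}(y_{k+1}-y_k)u_k$.

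Then update

$$\bar u_{k+1}=\Pi\big(\bar u_k+g_k/W_k\big),\qquad W_k:=\Big(\sum_{i\le k}\|g_i\|^2\Big)^{1/2},\tag{17}$$

where $\Pi$ is the projection onto the unit ball and $0/0:=0$. This is online gradient ascent on the velocity, with a one-point estimator in the spirit of [18] and the adaptive step of [19].

### 5.2 Global Convergence Result

**Proposition 4.** *Let a window start at $z_0$ and end at $z_M$. If $P:=\|\nabla\Phi(z_0)\|\ge LMhS^2/\varepsilon$, then, conditionally on the past,*

$$\mathbb E\,\Phi(z_M)-\Phi(z_0)\ge\varepsilon MhP.$$

**Proof:** Let $f_k$ and $B_k$ be the averages of $\phi_1$ and $\phi_2$ over step $k$. They are not random, and $z_{k+1}-z_k=h(f_k+B_ku_k)$. Put

$$p_k:=\nabla\Phi(z_k),\qquad\psi_k(u):=p_k^T(f_k+B_ku),\qquad u^\circ:=\frac{G^Tp_0}{\|G^Tp_0\|}.$$

We have $\|p_k-p_0\|\le LMhS\le\varepsilon P/S$. Hence $\|p_k\|\le2P$, $|\psi_k|\le2SP$ on the unit ball, and

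$$\psi_k(u^\circ)\ge(1-\gamma-\varepsilon)P.\tag{18}$$

Taylor's formula at $z_k$ and $\mu\le hS/4$ give

$$\left|\frac{y_{k+1}-y_k}h-\psi_k(u_k)\right|\le\frac{4\mu P}h+LhS^2+\frac{2r}h\le\frac{3\varepsilon P}{\sqrt n}.\tag{19}$$

In the last step, each term is at most $\varepsilon P/\sqrt n$, by (16) and the hypothesis on $P$.

Condition on the past before step $k$, which fixes $\psi_k$ and $\bar u_k$. A probe $\xi$ has mean zero and second moment $I/n$. Without the error in (19), $g_k$ would therefore have mean $B_k^Tp_k=\nabla\psi_k$. Since $\mathbb E|\xi^T(u^\circ-\bar u_k)|\le2/\sqrt n$, we obtain

$$\mathbb E\big[\psi_k(u^\circ)-\psi_k(\bar u_k)\big]\le\mathbb E\big[g_k^T(u^\circ-\bar u_k)\big]+6\varepsilon P.\tag{20}$$

Because $\Pi$ is nonexpansive, (17) implies

$$g_k^T(u^\circ-\bar u_k)\le\frac{W_k}2\big(\|\bar u_k-u^\circ\|^2-\|\bar u_{k+1}-u^\circ\|^2\big)+\frac{\|g_k\|^2}{2W_k}.$$

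The sequence $W_k$ is nondecreasing and the squared distances are at most $4$. The first terms thus sum to at most $2W_{M-1}$. The last term is at most $W_k-W_{k-1}$, with $W_{-1}:=0$. The total is at most $3W_{M-1}$.

By (19), $\|g_k\|\le3nSP/\theta$, and $g_k\ne0$ with probability at most $\theta$. Jensen's inequality and (16) now give

$$\mathbb E\sum_kg_k^T(u^\circ-\bar u_k)\le9nSP\sqrt{M/\theta}\le\varepsilon MP.\tag{21}$$

Applying $u_k$ instead of $\bar u_k$ lowers the mean of $\psi_k$ by at most $4\theta SP=4\varepsilon P$. Also,

$$\Phi(z_{k+1})-\Phi(z_k)\ge h\psi_k(u_k)-Lh^2S^2/2\ge h\big(\psi_k(u_k)-\varepsilon P\big).$$

Combining these facts with (18), (20) and (21), the mean gain is at least $(1-\gamma-13\varepsilon)MhP=\varepsilon MhP$. ∎

**Theorem 3.** *Assume (A1)–(A3), with $\phi_1,\phi_2$ fixed functions of time and non-anticipating sensor errors. For every initial state, the controller (16)–(17) satisfies*

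$$\limsup_{t\to\infty}\mathbb E\,J(z(t))\le C_1\big(n^{5/2}r+n^5L\mu^2\big),\tag{22}$$

*where $C_1$ depends only on $\kappa$, $S$ and $\gamma$.*

**Proof:** Let $V_j$ be the value of $V(z)$ at the start of window $j$. Put $B:=MhS$, $\vartheta:=\varepsilon/(\kappa S)$ and $\bar V:=B/\vartheta$. By (3), $V$ changes by at most $B$ during a window.

If $V_j\ge\bar V$, then $P\ge LV_j/\kappa\ge LMhS^2/\varepsilon$, so Proposition 4 applies. Conditionally on the past, it gives $\mathbb EV_{j+1}^2\le V_j^2-2\vartheta BV_j$. By Jensen's inequality, $\mathbb EV_{j+1}\le V_j-\vartheta B$.

Let $Y_j:=\exp(V_j/(2\bar V))$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the conditional mean of $Y_{j+1}$ is at most $(1-\vartheta^2/4)Y_j$ when $V_j\ge\bar V$. When $V_j<\bar V$, we have $Y_{j+1}\le e$. Thus

$$\mathbb EY_{j+1}\le(1-\vartheta^2/4)\,\mathbb EY_j+e,\qquad\limsup_j\mathbb EY_j\le4e/\vartheta^2.$$

During window $j$, the inequality $x^2\le2e^x$ for $x\ge0$ gives $V^2\le8\bar V^2\sqrt e\,Y_j$. Hence

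$$\limsup_{t\to\infty}\mathbb EJ(z(t))\le72LB^2/\vartheta^4.$$

Finally, (16) gives $LB^2\le2\sqrt n\,Mr+16nM^2S^2L\mu^2/\varepsilon^2$ and $M\le82n^2S^3/\varepsilon^3$. ∎

## 6 Uncertain and Arbitrary Relative Degrees

The displacement $\delta$ accommodates the cascade considered in [8, 10],

$$\tau\dot x_f=A_fx_f+B_fv,\qquad y=\Phi(C_fx_f)+\nu,\tag{23}$$

where $\tau>0$, $A_f$ is Hurwitz, and the order and relative degree are arbitrary. Let $z:=-C_fA_f^{-1}B_fv$ be the steady-state argument of the map. Suppose that $z$ obeys the first equation of (2) under (A1), and that $\|\dot v\|\le\bar v$. This holds, for example, if $\dot v=u$ and the static gain has singular values in $[1,S-1]$.

**Corollary 2.** *Assume (A2) and $|\nu|\le r$. Tune the controllers with any*

$$\mu>\tau\bar v\int_0^\infty\|C_fe^{A_fs}A_f^{-1}B_f\|\,ds.$$

*From every initial state of (23), the monitoring controller satisfies (8) for all large $t$. Under the hypotheses of Theorem 3 on $\phi_1,\phi_2,\nu$, the randomized controller satisfies (22). In both cases, $J(C_fx_f)\le2J(z)+L\mu^2$ for all large $t$.*

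**Proof:** The error $\tilde x_f:=x_f+A_f^{-1}B_fv$ obeys $\dot{\tilde x}_f=A_f\tilde x_f/\tau+A_f^{-1}B_f\dot v$. The displacement $\delta:=C_fx_f-z=C_f\tilde x_f$ is non-anticipating and satisfies

$$\|\delta(t)\|\le\|C_fe^{A_ft/\tau}\tilde x_f(0)\|+\tau\bar v\int_0^\infty\|C_fe^{A_fs}A_f^{-1}B_f\|\,ds.$$

Thus (A3) holds after a finite, nonrandom time. The proofs of Theorems 1 and 3 apply from the next sample or window on. The last inequality follows from (3). ∎

**Remark 2 (Scope of the Lower Bound).** The term in $\mu$ in Theorem 2 uses a general bounded displacement. We do not claim that it is attained by the linear cascade (23).

## 7 Conclusions

For the plants and maps of (A1)–(A3), the worst-case noise amplification of the best deterministic extremum seeker has been determined up to polynomial factors. It grows as $(1-\gamma^2)^{-n/2}$ for every admissible map, and a monitoring function attains it globally. Unlimited time, unbounded inputs and knowledge of the map do not remove the exponential factor. Random probing does remove it in the mean, when the drift and the gain do not depend on the random choices.

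The constant $K$ has not been optimized, so the lower bound concerns many-input problems and says nothing about planar source seeking. Its worst-case gain may vary as fast as the probing signal. The optimal randomized exponent, the effect of a rate bound on the uncertainty, and maps with local extrema are not settled here.
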